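# Efficient Online Bayesian Persuasion: The Exact Threshold of Every Game

Claude

*Autonomous unpublished manuscript*

## Abstract

In online Bayesian persuasion, a sender faces an adversarial sequence of receiver's types. Castiglioni, Celli, Marchesi, and Gatti proved that no polynomial-time sender has no-$\alpha$-regret for any $\alpha<1$, unless $\mathsf{NP}\subseteq\mathsf{RP}$. Their reduction uses payoffs that become finer as the instance grows. We ask what happens when the payoff table is fixed and types differ only in how they read the states of nature. For every finite table, we characterize the best additive and multiplicative guarantees attainable in polynomial time. They equal what the sender retains when each posterior is replaced by a weighted random sample from it. The algorithm needs only partial feedback and no knowledge of the types. The matching hardness result holds with full feedback and known types. For the prosecutor/judge game, the optimal regret is exactly $1/4$ and the optimal ratio is exactly $3/4$. If the judge demands 95% certainty, no efficient algorithm has a better guarantee than full disclosure. For a sender who cares only about the action, efficient no-regret learning is possible if and only if full disclosure is always optimal.

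## 1 Introduction

Kamenica and Gentzkow [15] illustrate Bayesian persuasion with a prosecutor who designs an investigation in order to obtain a conviction. Castiglioni *et al.* [6] let such a sender learn against receivers whose types are chosen by an adversary. They show that vanishing regret is possible in exponential time, while polynomial time allows no nontrivial additive guarantee.

Their hard instances look quite different from their examples. The examples have two actions and a small payoff table. The hard instances write a system of linear equations into the payoffs. Now suppose that there are many possible dossiers, that every judge has the usual 0/1 payoffs, and that judges disagree only on which dossiers show guilt. How well can an efficient prosecutor do? More generally, *what is the best regret attainable in polynomial time in a given game?*

**Our model and results** We fix a finite payoff table $\Gamma$ and let a type be any map from states of nature to rows of the table. The numbers of states and types are unrestricted, and receivers best respond exactly. The sender wants, on average, at least $c$ times the best-in-hindsight utility, minus $\alpha$.

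Section 3 defines a number $\alpha_c(\Gamma)$ through a sampling experiment on the table alone. Section 4 shows that no $\alpha<\alpha_c(\Gamma)$ is attainable in polynomial time, unless $\mathsf{NP}\subseteq\mathsf{RP}$. Section 5 shows that every $\alpha>\alpha_c(\Gamma)$ is attainable, at rate $O(T^{-1/2})$ over $T$ rounds and under partial feedback. The same threshold governs the offline problem.

Section 6 evaluates the threshold. For a judge who convicts when guilt has probability at least $\tau$, we obtain the following values.

| Standard of proof $\tau$ | Best ratio | Best regret | States pooled by each signal |
|---|---|---|---|
| $1/3$ | $19/27$ | $8/27$ | at most three |
| $1/2$ | $3/4$ | $1/4$ | at most two |
| $2/3$ | $20/27$ | $7/27$ | at most three |
| $1-1/b$, integer $b\ge4$ | $\tau$ | $1-\tau$ | one (full disclosure) |

The first two rows correspond to the two judges in the examples of [6]. We also show that the optimal regret is below $1$ in every fixed game, and at most $1/2$ with two actions. Neither constant can be lowered. Finally, we prove the dichotomy stated in the abstract.

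**Related works** The closest work is [6]. Bernasconi *et al.* [4] improve its partial-feedback rate to $\tilde O(T^{-1/2})$, still in exponential time. Faster algorithms have been obtained by changing the interaction, through type reporting [4] or relaxed persuasiveness constraints [7]. Babichenko *et al.* [2] study one-shot regret against an unknown utility, without computational constraints.

Our offline problem is also a public persuasion problem, with one receiver per type and an additive objective. With two actions and unrestricted payoffs, Dughmi and Xu [9] rule out any constant ratio and any additive PTAS. Cheng *et al.* [8] replace posteriors by empirical distributions of samples and obtain bi-criteria guarantees, which Xu [19] extends. Our algorithm uses their sampling idea, with general weights and exact best responses. Our main contribution is the converse: no efficient method beats sampling, in any game.

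The form of this statement follows Raghavendra's theorem on optimal algorithms for all constraint satisfaction problems [17] and its formulation through approximate polymorphisms [5]. Our proof needs only Label Cover. It passes through a variant of the linear-equation problem of Guruswami and Raghavendra [13], which is also the starting point of [6].

## 2 Preliminaries

A *game* $\Gamma$ consists of a finite set $\Omega$ of *cases*, a set $\mathcal A$ of $m$ actions, and rational payoff vectors $u^{\mathsf r}(a),u^{\mathsf s}(a)\in[0,1]^\Omega$ for the receiver and the sender. The game is a constant and is not part of the input.

A *$\Gamma$-instance* consists of a set $\Theta$ of $d$ states, a rational prior $\mu$ with full support, and a list $\mathcal K$ of $n$ types. A type is a map $k:\Theta\to\Omega$. If type $k$ plays $a$ in state $\theta$, the payoffs are $u^{\mathsf r}_{k(\theta)}(a)$ and $u^{\mathsf s}_{k(\theta)}(a)$.

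We call $\Gamma$ *transparent* if the sender's payoff depends only on the action. Instances of transparent games belong to the model of [6]. Other games extend that model by letting the type affect the sender's payoff. Conversely, every instance of [6] with $m$ actions and payoffs in a fixed finite set $F$ is a $\Gamma$-instance with $\Omega=F^m\times F^m$.

### 2.1 Working with distributions over cases

We write $\Delta_X$ for the simplex over $X$ and $e_x$ for its vertices. For $\nu\in\Delta_\Omega$, let $\mathcal B_\nu:=\arg\max_a\langle u^{\mathsf r}(a),\nu\rangle$. Ties are broken in the sender's favor, so the sender obtains
$$v(\nu):=\max_{a\in\mathcal B_\nu}\langle u^{\mathsf s}(a),\nu\rangle .$$
The sets $\mathcal P_a:=\{\nu\in\Delta_\Omega\mid a\in\mathcal B_\nu\}$ are rational polytopes, and $v$ is upper semicontinuous. Let $G_0$ be a common denominator of the vertices of all these polytopes.

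A *signaling scheme* is a finitely supported distribution $\mathbf w$ over posteriors $\xi\in\Delta_\Theta$ whose mean is $\mu$. It is implemented by sending signal $\xi$ in state $\theta$ with probability $w_\xi\xi_\theta/\mu_\theta$. Type $k$ reads $\xi$ as the distribution $k\xi:=\sum_\theta\xi_\theta e_{k(\theta)}$ over cases. The sender's expected utility is therefore
$$u^{\mathsf s}(\mathbf w,k):=\sum_\xi w_\xi\,v(k\xi).$$

### 2.2 Example

For rational $\tau\in(0,1)$, the game $\Gamma_\tau$ has cases G (guilty) and I (innocent). The judge gets $1-\tau$ for convicting in case G, $\tau$ for acquitting in case I, and $0$ otherwise. The prosecutor gets $1$ for a conviction and $0$ otherwise. Thus $v(\nu)=\mathbb I\{\nu_{\rm G}\ge\tau\}$.

Let $\tau=1/2$. Given a posterior $\xi$, draw two states from it and put mass $1/2$ on each. This random posterior has mean $\xi$. A judge who convicts at $\xi$ regards at least one of the two states as guilty with probability at least $3/4$, and in that event still convicts. Hence signals that pool two states retain $3/4$ of the value of any scheme, against all judges at once.

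## 3 The online framework and its threshold

An adversary fixes types $k^1,\dots,k^T\in\mathcal K$ in advance. At round $t$, the sender outputs a scheme $\mathbf w^t$ as an explicit rational table. Under *full feedback*, she then observes $k^t$. Under *partial feedback*, she observes the receiver's action and her own payoff. (In the model of [6], she can compute that payoff from the action and the state.) For rational $c\in(0,1]$, let
$$R^T_c:=\sup_{\mathbf w}\frac1T\sum_{t=1}^T\Big(c\,u^{\mathsf s}(\mathbf w,k^t)-\mathbb E\big[u^{\mathsf s}(\mathbf w^t,k^t)\big]\Big).$$
An algorithm has *no-$(c,\alpha)$-regret* if $R^T_c\le\alpha+\mathsf{poly}(\text{input size})/T^{\kappa}$ for a constant $\kappa>0$. The case $c=1$ is the no-$\alpha$-regret of [6]. In the *offline problem*, a distribution over $\mathcal K$ is given, and $OPT$ is the optimal expected utility.

**Definition 1** (Resampling). *A* weight vector *is a probability vector $\lambda=(\lambda_1,\dots,\lambda_L)$ of any finite length. For $\nu\in\Delta_\Omega$, draw $X_1,\dots,X_L$ independently from $\nu$ and set*
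$$\hat\nu_\lambda:=\sum_j\lambda_je_{X_j},\qquad B_\lambda(\nu):=\mathbb E[v(\hat\nu_\lambda)].$$
*A* rule *$\pi$ is a finitely supported distribution over weight vectors, and $B_\pi:=\mathbb E_{\lambda\sim\pi}B_\lambda$. The* threshold *of $\Gamma$ is*
$$\alpha_c(\Gamma):=\inf_\pi\ \max_{\nu\in\Delta_\Omega}\big(c\,v(\nu)-B_\pi(\nu)\big).$$

**Lemma 1.** *The infimum is unchanged if the weights are required to be rational. Moreover, there is a probability measure $\chi$ on $\Delta_\Omega$ with $\int(cv-B_\pi)\,d\chi\ge\alpha_c(\Gamma)$ for every rule $\pi$.*

*Proof.* Fix $\lambda$. Consider the $\lambda'$ of the same length under which, for every outcome of the sample, the action played under $\lambda$ remains a best response. They form a rational polytope containing $\lambda$. Rational points are dense in it, and they satisfy $B_{\lambda'}\ge B_\lambda-\|\lambda-\lambda'\|_1$.

Each $B_\pi$ is a polynomial in $\nu$. So the integral is affine in $\chi$ and in $\pi$, and upper semicontinuous in $\chi$ on the weakly compact set of probability measures. Under these conditions, Fan's minimax theorem [11] gives $\max_\chi\inf_\pi=\inf_\pi\max_\chi=\alpha_c(\Gamma)$. $\square$

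## 4 Hardness below the threshold

**Theorem 1.** *Fix a game $\Gamma$ and $\alpha<\alpha_c(\Gamma)$. Unless $\mathsf{NP}\subseteq\mathsf{RP}$, no randomized polynomial-time algorithm achieves either of the following on all $\Gamma$-instances with uniform prior:*

(i) *expected utility at least $c\cdot OPT-\alpha$ in the offline problem;*

(ii) *no-$(c,\alpha)$-regret under full feedback.*

The omitted proofs are in Appendix A. We start from homogeneous equations that are hard to satisfy even approximately.

**Lemma 2.** *Fix $\epsilon\in(0,1)$. The input consists of a list $Q$ of vectors in $[-1,1]^N$ whose entries are multiples of $1/K$, and a number $\gamma\in(0,1]$. The integers $K$ and $1/\gamma$ are given in unary. For $q$ uniform in $Q$, it is* NP-*hard to distinguish between:*

- *Yes: some $I\subseteq[N]$ with $|I|\ge(1-\epsilon)N$ satisfies $\Pr[\sum_{i\in I}q_i=0]\ge1-\epsilon$;*
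- *No: every $x\in\Delta_{[N]}$ satisfies $\Pr[|\langle q,x\rangle|\ge\gamma]\ge1-\epsilon$.*

Since the payoffs are fixed, we write the equations into the *frequencies* of the cases. Each variable becomes a block of states. A random type perturbs the frequencies in each block, and the perturbations cancel on a solution. On other posteriors, they resemble sampling noise.

**Parameters** For $\rho\in(0,1/2]$, let $\Delta^\rho$ be the set of $\nu\in\Delta_\Omega$ whose nonzero entries are all at least $\rho$. Fix an integer $h\ge1/\rho$ and set
$$\delta:=\gamma h^{-4},\qquad G:=G_0\lceil|\Omega|/\delta\rceil,\qquad M:=Gh^3K\delta^{-2}.$$
Let $\mathcal N$ be the set of points of $\Delta^\rho$ whose entries are multiples of $1/G$. For constant $\rho$ and $h$, both $M$ and $|\mathcal N|$ are polynomially bounded.

**Lemma 3.** *Every $\nu\in\Delta^{2\rho}$ has a* rounding *$\tilde\nu\in\mathcal N$ with the same support, $\|\tilde\nu-\nu\|_1\le\delta$, and $v(\tilde\nu)\ge v(\nu)-\delta$.*

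**Reduction** Let $\Theta:=[N]\times[M]$, with the uniform prior, and call $\{i\}\times[M]$ *block $i$*. For each $\tilde\nu\in\mathcal N$, define a distribution $\mathcal D(\tilde\nu)$ over types as follows.

1. Draw $q$ uniformly from $Q$.
2. Draw $h$ independent samples from $\tilde\nu$. Let $\tilde\zeta$ be their empirical distribution minus $\tilde\nu$.
3. Set $\nu^i:=\tilde\nu+h^{-2}q_i\tilde\zeta$. Independently on each block $i$, choose $k$ uniformly among the maps that send exactly $M\nu^i_\omega$ states to each case $\omega$.

Each $\nu^i$ is a distribution, because $h^{-2}\le\rho$ and $\tilde\zeta$ vanishes outside the support of $\tilde\nu$. The choice of $M$ makes the counts integers.

In the Yes case, let $\mathbf w^\star$ reveal only whether the state lies in $I\times[M]$. When it does and $\sum_{i\in I}q_i=0$, the type reads the posterior as exactly $\tilde\nu$. Hence
$$\mathbb E_{k\sim\mathcal D(\tilde\nu)}\big[u^{\mathsf s}(\mathbf w^\star,k)\big]\ge v(\tilde\nu)-2\epsilon\qquad\text{for all }\tilde\nu\in\mathcal N. \tag{1}$$

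The main step concerns the No case. There, every posterior is simulated by a resampling rule that does not depend on $\nu$.

**Lemma 4.** *In the No case, for every $\xi\in\Delta_\Theta$ there is a rule $\pi_\xi$ such that, for every $\nu\in\Delta^{2\rho}$ with rounding $\tilde\nu$,*
$$\mathbb E_{k\sim\mathcal D(\tilde\nu)}[v(k\xi)]\le B_{\pi_\xi}(\nu)+\epsilon+O(h^{-1/2}).$$
*The hidden constant depends only on $\Gamma$ and $\rho$.*

A sender who beats all resampling rules can therefore tell the two cases apart.

## 5 Partial information feedback setting

Fix a rule $\pi$ with rational weight vectors of length at most $L$. Let $\Xi_\pi$ be the set of posteriors $\sum_j\lambda_je_{\theta_j}$ with $\lambda\in\operatorname{supp}(\pi)$ and $\theta_j\in\Theta$. Its size is $D=O(d^L)$. Let $W_\pi$ be the polytope of schemes supported on $\Xi_\pi$. It does not depend on the types.

**Lemma 5.** *Suppose that $cv-B_\pi\le\alpha$ on $\Delta_\Omega$. For every scheme $\mathbf w$, there is $\mathbf w'\in W_\pi$ such that $u^{\mathsf s}(\mathbf w',k)\ge c\,u^{\mathsf s}(\mathbf w,k)-\alpha$ for all $k:\Theta\to\Omega$.*

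*Proof.* Draw $\xi\sim\mathbf w$ and $\lambda\sim\pi$, and then independent states $\theta_j\sim\xi$. Let $\mathbf w'$ be the law of $\sum_j\lambda_je_{\theta_j}$. Its mean is $\mu$. Given $\xi$, the cases $k(\theta_j)$ are independent with law $k\xi$. Therefore $u^{\mathsf s}(\mathbf w',k)=\sum_\xi w_\xi B_\pi(k\xi)$, and the claim follows. $\square$

It remains to run a standard bandit method on $W_\pi$.

---

**Algorithm 1** (with $\iota:=1/(DT)$ and a rational $\eta$ of order $\sqrt{\log D/(DT)}$)

At each round $t$:

1. Let $\bar{\mathbf w}^t$ minimize $\eta\sum_{t'<t}\langle\hat\ell^{t'},\mathbf w\rangle+\sum_\xi w_\xi\ln w_\xi$ over $W_\pi$.
2. Commit to a rational $\mathbf w^t\in W_\pi$ with $\|\mathbf w^t-\bar{\mathbf w}^t\|_\infty\le\iota$.
3. Observe the realized signal $\xi^t$ and the sender's payoff $y^t$.
4. Let $p^t_\xi$ be a multiple of $\iota$ in $[w^t_\xi+\iota,\,w^t_\xi+2\iota]$. Set $\hat\ell^t_\xi:=(1-y^t)\,\mathbb I\{\xi^t=\xi\}/p^t_\xi$.

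---

**Theorem 2.** *If $cv-B_\pi\le\alpha$ on $\Delta_\Omega$, then Algorithm 1 runs in polynomial time per round and, for every sequence of types,*
$$R^T_c\le\alpha+O\left(\sqrt{D\log D/T}\right).$$
*Such a rule $\pi$ exists for every $\alpha>\alpha_c(\Gamma)$.*

The proof is in Appendix B. The algorithm never reads $\mathcal K$, and the bound is independent of $n$. By Lemma 5, a linear program over $W_\pi$ also attains $c\cdot OPT-\alpha$ offline.

## 6 Evaluating the threshold

The proofs for this section are in Appendix C. For independent Bernoulli variables $X_j$ with mean $\tau$, let
$$\beta(\tau):=\sup_\lambda\Pr\Big[\sum_j\lambda_jX_j\ge\tau\Big].$$

**Theorem 3.** *For every rational $\tau\in(0,1)$, we have $\alpha_c(\Gamma_\tau)=\max\{0,c-\beta(\tau)\}$. Moreover,*
$$\beta(\tfrac13)=\tfrac{19}{27},\qquad\beta(\tfrac12)=\tfrac34,\qquad\beta(\tfrac23)=\tfrac{20}{27},\qquad\beta(1-\tfrac1b)=1-\tfrac1b\quad(b=4,5,\dots).$$
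*These values are attained by three, two, three, and one equal weights, respectively.*

Determining $\beta$ is a known extremal problem, connected with a conjecture of Csóka and studied by Fokkink *et al.* [12]. We claim no novelty for the four probability bounds, and we prove them only for completeness. What is new is that they are computational thresholds. For example, with $\tau=1/2$ Algorithm 1 has regret $1/4+O(d\sqrt{\log d/T})$, and no efficient algorithm can lower the constant $1/4$ unless $\mathsf{NP}\subseteq\mathsf{RP}$.

**Theorem 4.** (i) *Every game has $\alpha_1(\Gamma)<1$.*

(ii) *Every two-action game has $\alpha_{1/2}(\Gamma)\le0$, and hence $\alpha_1(\Gamma)\le1/2$.*

(iii) *For every integer $b\ge1$, there is a transparent two-action game with $\alpha_c\ge c-\frac12-\frac1{4b+2}$, and a transparent three-action game with $\alpha_c\ge c-\frac1{2b+1}$. Both have $2b+1$ cases.*

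Part (iii) strengthens the online hardness theorem of [6]: for each $\alpha<1$, one fixed table with $O(1/(1-\alpha))$ rows suffices. By part (i), no single table works for all $\alpha<1$.

**Theorem 5.** *For a transparent game $\Gamma$, exactly one of the following holds.*

(i) *Full disclosure is optimal against every type, in every $\Gamma$-instance.*

(ii) *$\alpha_1(\Gamma)>0$. Thus polynomial-time no-$\alpha$-regret is impossible for some $\alpha>0$, unless $\mathsf{NP}\subseteq\mathsf{RP}$.*

## 7 Discussion and future works

Once the game is fixed, the loss forced by polynomial running time is exactly the loss caused by resampling. Knowing the types and observing them after each round do not reduce it.

Three questions remain open. First, our theorems do not decide the endpoint $\alpha=\alpha_c(\Gamma)$ unless a rational rule attains it, as in the four cases of Theorem 3. Second, the exponent of the running time may grow as $\alpha$ approaches the threshold, and we do not know whether it must. Third, for games that are not transparent, our hard instances let the type affect the sender's payoff. Forbidding this could lower the threshold of such games.

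## Broader Impact

This work is theoretical. It shows that, in the worst case, disagreement among receivers and a high standard of proof can remove an efficient sender's advantage over full disclosure. This offers no protection in any particular instance, and Algorithm 1 shows that persuasion can be learned from very little feedback.

## A Proofs omitted from Section 4

We use three known results. In the last two, $C$ is an absolute constant.

**Label Cover** [1, 18]. For every integer $b\ge2$ there is a finite alphabet $\Sigma$ for which the following problem is NP-hard. The input is a bipartite graph with a map $\psi_e:\Sigma\to\Sigma$ on each edge $e=(s,s')$. A labeling $l$ satisfies $e$ if $\psi_e(l(s))=l(s')$. One must distinguish between "some labeling satisfies all edges" and "every labeling satisfies at most a fraction $b^{-3}$ of them".

**Esseen's inequality** [10]. Let $U_j$ be independent real random variables, with independent copies $U'_j$. For every interval $J$ of length $t>0$,
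$$\Pr\Big[\sum_jU_j\in J\Big]\le C\Big(\sum_j\mathbb E\min\{1,(U_j-U'_j)^2/t^2\}\Big)^{-1/2}.$$

**Bentkus's theorem** [3]. Let $U_1,\dots,U_h$ be i.i.d. centered vectors in $\mathbb R^p$ with identity covariance. On every convex set, the law of $h^{-1/2}\sum_jU_j$ and the standard Gaussian law differ by at most $Cp^{1/4}\,\mathbb E\|U_1\|_2^3/\sqrt h$.

### A.1 Proof of Lemma 2

Random zero constraints and random combinations of equations follow the approach of [13]. The dummy coordinates play the role of the additional state in [6].

**Reduction** Let $b:=\lceil3/\epsilon\rceil$, and take a Label Cover instance with $n_0$ vertices. Create one coordinate for each vertex–label pair, and $b|\Sigma|n_0$ dummy coordinates. Thus $N=(b+1)|\Sigma|n_0$. Put $N^*:=b|\Sigma|n_0+n_0$ and write $y:=N^*x$.

Draw a uniform edge $e=(s,s')$, and a set $F\subseteq\Sigma$ containing each label independently with probability $1/b$. Consider the following linear forms in $x$:
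$$\sum_ly_{s,l}-\sum_{i\in[N]}x_i,\qquad\sum_{l:\psi_e(l)=l'}y_{s,l}-y_{s',l'}\ \ (l'\in\Sigma),\qquad y_{s',l'}\ \ (l'\in F).$$
Combine them with independent uniform coefficients from $[b]$, and divide by $K:=b(2|\Sigma|+1)N^*$. The result is $\langle q,x\rangle$ for a vector $q$ of the required form. Listing all random choices gives a list $Q$ of polynomial size. Set $t:=1/(4|\Sigma|)$ and $\gamma:=t/(2K)$.

**Completeness** Let $I$ consist of the dummy coordinates and the pairs of a satisfying labeling. Then $|I|=N^*\ge(1-\epsilon)N$. At the uniform distribution on $I$, all the forms vanish unless $F$ contains the label of $s'$. That event has probability $1/b$.

**Soundness** Fix $x\in\Delta_{[N]}$. For left vertices, let $l(s)$ maximize $y_{s,l}$. For right vertices, let $\mathcal L(s'):=\{l'\mid y_{s',l'}>t\}$. Call $(e,F)$ *quiet* if all its forms have absolute value at most $t$.

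For a quiet pair, $y_{s,l(s)}\ge(1-t)/|\Sigma|\ge3t$, so $\psi_e(l(s))\in\mathcal L(s')$. Also, $F\cap\mathcal L(s')=\varnothing$.

An edge with $|\mathcal L(s')|>b^2$ is thus quiet with probability at most $(1-1/b)^{b^2}\le1/b$. The edges with $|\mathcal L(s')|\le b^2$ and $\psi_e(l(s))\in\mathcal L(s')$ form a fraction at most $1/b$, since random labels from the lists satisfy each of them with probability at least $b^{-2}$. So the pair is quiet with probability at most $2/b$.

If it is not quiet, some form exceeds $t$ in absolute value. Given the other coefficients, at most one value of that form's coefficient puts the combination in $(-t/2,t/2)$. Hence $\Pr[|\langle q,x\rangle|<\gamma]\le3/b\le\epsilon$. $\square$

### A.2 Proof of Lemma 3

Let $a$ be the action played at $\nu$. Write $\nu$ as a convex combination, with positive coefficients, of at most $|\Omega|$ vertices of $\mathcal P_a$. Round the coefficients up or down to multiples of $1/\lceil|\Omega|/\delta\rceil$, preserving their sum. The resulting $\tilde\nu$ lies in $\mathcal P_a$ and satisfies $\|\tilde\nu-\nu\|_1\le\delta$, so $v(\tilde\nu)\ge v(\nu)-\delta$. Its entries are multiples of $1/G$. Zero entries stay zero, and the others stay at least $2\rho-\delta\ge\rho$. $\square$

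### A.3 Proof of Lemma 4

All hidden constants depend only on $\Gamma$ and $\rho$. Extend $v$ to $\mathbb R^\Omega$ by the same formula, truncated to $[0,1]$.

**The rule** Call $h$ states with the largest $\xi_\theta$ the *head*, and the remaining states the *tail*. Let $x_i$ be the total weight of the tail states in block $i$. For $q\in Q$, define
$$S:=\sum_ix_i,\qquad V:=\Big(\sum_{\theta\in\rm tail}\xi_\theta^2\Big)^{1/2},\qquad\sigma:=h^{-2}\langle q,x\rangle,\qquad\Lambda:=\max\{V,\,|\sigma|/\sqrt h\}.$$
Note that $|\sigma|\le h^{-2}S$ and $\Lambda\le1$. The weight vector $\lambda(q)$ consists of:

- the weights $\xi_\theta$ of the head states;
- the weights $(1-|\sigma|/S)\,\xi_\theta$ for the tail states;
- $h$ further weights equal to $|\sigma|/h$.

If $S=0$, let $\lambda(q):=\xi$. The rule $\pi_\xi$ is the law of $\lambda(q)$. It does not depend on $\nu$.

In the No case, $|\langle q,x\rangle|\ge\gamma S$ with probability at least $1-\epsilon$. Fix such a $q$. Then $\Lambda\ge\gamma Sh^{-5/2}$, and so
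$$\delta S\le\Lambda/h. \tag{2}$$
It suffices to prove that $\mathbb E[v(k\xi)\mid q]\le B_{\lambda(q)}(\nu)+O(h^{-1/2})$.

Let $X_\theta$ for $\theta\in\Theta$, and $Y_1,\dots,Y_h$, be independent samples from $\nu$. Set
$$\zeta:=\frac1h\sum_je_{Y_j}-\nu,\qquad Z_\pm:=\sum_\theta\xi_\theta e_{X_\theta}\pm|\sigma|\zeta .$$
Let $E_\nu$ be the space of vectors that sum to zero and vanish outside $\operatorname{supp}(\nu)$.

**Step 1: coupling the type with independent samples.** We use a repair argument in the spirit of Hájek [14]. Independently of the $X_\theta$, couple the $h$ samples defining $\tilde\zeta$ with the $Y_j$ so that they all coincide with probability at least $1-h\delta$. On that event, $\tilde\zeta=\zeta+\nu-\tilde\nu$.

Let $p^i$ be the empirical distribution of the $X_\theta$ on block $i$. For each $\omega$ with $p^i_\omega>\nu^i_\omega$, select uniformly $M(p^i_\omega-\nu^i_\omega)$ states of the block with $X_\theta=\omega$. Assign the missing cases to the selected states in uniformly random order. On all other states, set $k(\theta):=X_\theta$.

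Given $\tilde\zeta$, the resulting map has the required counts, is independent across blocks, and has a law invariant under permutations of each block. It therefore has the law prescribed in the reduction.

The fraction of changed states in block $i$ is $\phi_i:=\|p^i-\nu^i\|_1/2$, and
$$\mathbb E\phi_i=O(h^{-2}+\delta+M^{-1/2})=O(h^{-2}).$$
Let $\mathcal E$ be the event that the $h$ samples coincide and no head state is changed. A union bound gives $\Pr[\mathcal E]\ge1-O(1/h)$. If $S=0$, then $k\xi=\sum_\theta\xi_\theta e_{X_\theta}$ on $\mathcal E$, and we are done. Assume from now on that $S>0$, so that $\Lambda>0$.

For $\theta$ in block $i$, let $C_\theta:=e_{k(\theta)}-e_{X_\theta}-(\nu^i-p^i)$. Condition on $\tilde\zeta$ and on all the $p^i$. The blocks remain independent. Within a block, the $C_\theta$ are exchangeable and sum to zero. Hence they are centered, distinct ones have nonpositive expected inner product, and their second moments are at most $2\phi_i$. Since $\xi\ge0$, removing the conditioning gives
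$$\mathbb E\Big\|\sum_{\theta\in\rm tail}\xi_\theta C_\theta\Big\|_2^2=O(V^2/h^2).$$

We have $\sum_ix_i\nu^i=S\tilde\nu+\sigma\tilde\zeta$. So, on $\mathcal E$, we can write $k\xi=Z+r$, where $Z$ is $Z_+$ or $Z_-$ according to the sign of $\sigma$, and
$$r:=\sum_{\theta\in\rm tail}\xi_\theta C_\theta+(S-\sigma)(\tilde\nu-\nu)+\sum_ix_i(\nu-p^i)\in E_\nu .$$
By (2) and $M^{-1/2}\le\delta$,
$$\mathbb E\|r\|_1=O(V/h+\delta S+S/\sqrt M)=O(\Lambda/h).$$

**Step 2: small errors rarely change the best responses.** We claim that, for $Z\in\{Z_+,Z_-\}$ and any random $r\in E_\nu$ with $\mathbb E\|r\|_1=O(\Lambda/h)$,
$$\big|\mathbb E\,v(Z+r)-\mathbb E\,v(Z)\big|=O(h^{-1/2}). \tag{3}$$
Here $r$ may depend on $Z$. Let $t:=\Lambda/\sqrt h$. Markov's inequality gives $\Pr[\|r\|_1\ge t/2]=O(h^{-1/2})$.

Take two actions and let $f:=u^{\mathsf r}(a)-u^{\mathsf r}(a')$, so that $\|f\|_\infty\le1$. If $f$ is constant on $\operatorname{supp}(\nu)$, then $\langle f,r\rangle=0$.

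Otherwise, $\langle f,Z\rangle$ is a constant plus a weighted sum of independent copies of $f_X$, where $X\sim\nu$. Its coefficients $b_j$ are the $\xi_\theta$ and $h$ copies of $\pm|\sigma|/h$. They satisfy $\sum_j\min\{1,b_j^2/t^2\}\ge h$, as the following cases show.

- If $\Lambda=|\sigma|/\sqrt h$, the last $h$ coefficients have absolute value $t$.
- If some tail weight is at least $t$, so are all $h$ head weights.
- Otherwise, $\Lambda=V$ and the tail contributes $V^2/t^2=h$.

Two independent copies of $f_X$ differ with probability at least $\rho$. When they differ, they do so by at least a constant depending on $\Gamma$. Esseen's inequality therefore gives $\Pr[|\langle f,Z\rangle|\le t/2]=O(h^{-1/2})$.

Take a union bound over pairs of actions. Outside an event of probability $O(h^{-1/2})$, the points $Z$ and $Z+r$ have the same best-response set, and $|v(Z+r)-v(Z)|\le\|r\|_1\le h^{-1/2}$. This proves (3).

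**Step 3: the sign of $\sigma$ does not matter.** If $\nu$ is a point mass, then $Z_+=Z_-$. Otherwise, $e_{Y_1}-\nu$ has nonsingular covariance on $E_\nu$. After standardization, its squared norm is $1/\nu_{Y_1}-1\le1/\rho$. By Bentkus's theorem and the symmetry of the Gaussian, the laws of $\zeta$ and $-\zeta$ differ by $O(h^{-1/2})$ on every convex set.

For $y\in[0,1)$, the set $\{v\le y\}$ is a disjoint union of at most $2^m$ convex sets, one for each best-response set. Condition on the $X_\theta$, apply the preceding bound to each piece, and integrate over $y$. This gives $|\mathbb E\,v(Z_-)-\mathbb E\,v(Z_+)|=O(h^{-1/2})$.

**Step 4: recovering a resample.** Let
$$r':=-\frac{|\sigma|}S\sum_{\theta\in\rm tail}\xi_\theta(e_{X_\theta}-\nu)\in E_\nu .$$
By independence, $\mathbb E\|r'\|_1=O(V/h^2)$. The vector $Z_++r'$ has exactly the law of $\hat\nu_{\lambda(q)}$. So (3) gives $\mathbb E\,v(Z_+)\le B_{\lambda(q)}(\nu)+O(h^{-1/2})$. Steps 1–3 give $\mathbb E[v(k\xi)\mid q]\le\mathbb E\,v(Z_+)+O(h^{-1/2})$, and the lemma follows. $\square$

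### A.4 Proof of Theorem 1

**Constants** Fix a rational $\epsilon\in(0,1)$ with $20\epsilon\le\alpha_c-\alpha$. The compact sets $\Delta^{2\rho}$ increase to $\Delta_\Omega$ as $\rho$ decreases to $0$. Choose a rational $\rho$ with $\chi(\Delta^{2\rho})\ge1-\epsilon$, where $\chi$ is given by Lemma 1. Since $|cv-B_\pi|\le1$,
$$\max_{\nu\in\Delta^{2\rho}}\big(c\,v(\nu)-B_\pi(\nu)\big)\ge\alpha_c-2\epsilon\qquad\text{for every rule }\pi. \tag{4}$$
Choose $h\ge\max\{1/\rho,1/\epsilon\}$ so large that the last term in Lemma 4 is at most $\epsilon$.

**A polynomial list of types** Given an input of Lemma 2, draw $n_1$ types from $\mathcal D(\tilde\nu)$ for each $\tilde\nu\in\mathcal N$. Let $\mathcal K$ list them all. Let $U(\mathbf w,\tilde\nu)$ be the average utility of $\mathbf w$ against the types drawn for $\tilde\nu$.

For fixed $k$, whether $v(k\xi)\ge y$ is determined by the signs of $O(m^2)$ linear forms in $(\xi,y)\in\mathbb R^{d+1}$. Counting sign patterns shows that the family of events $\{k\mid v(k\xi)\ge y\}$ has VC dimension $O(d)$. Apply the Vapnik–Chervonenkis inequality and integrate over $y$. For a polynomial $n_1$, with probability at least $0.99$, every $U(\mathbf w,\tilde\nu)$ is within $\epsilon$ of the corresponding expectation under $\mathcal D(\tilde\nu)$. Assume this event, and define the efficiently computable quantity
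$$\Psi(\mathbf w):=\max_{\tilde\nu\in\mathcal N}\big(c\,v(\tilde\nu)-U(\mathbf w,\tilde\nu)\big)\in[-1,1].$$

**Soundness** In the No case, take any scheme $\mathbf w$ and apply (4) to the rule $\sum_\xi w_\xi\pi_\xi$. Rounding the maximizer costs at most $\epsilon$ by Lemma 3. Lemma 4 costs $2\epsilon$, and sampling costs $\epsilon$. Hence $\Psi(\mathbf w)\ge\alpha_c-6\epsilon$ for every $\mathbf w$.

**Completeness** Either algorithm in the theorem yields a polynomial-time offline solver with expected utility at least $c\cdot OPT-\alpha-\epsilon$. For the online algorithm, feed it polynomially many independent types from the given distribution and return the mixture of its schemes. This works because $\mathbf w^t$ is independent of $k^t$.

Run multiplicative weights over $\mathcal N$ for $O(\epsilon^{-2}\log(2|\mathcal N|))$ iterations. At iteration $j$, its current distribution $z^j$ induces a distribution over $\mathcal K$. Call the solver on that distribution to obtain $\mathbf w^j$. Give each $\tilde\nu$ the reward $c\,v(\tilde\nu)-U(\mathbf w^j,\tilde\nu)$. Let $\bar{\mathbf w}$ be the uniform mixture of the $\mathbf w^j$. The regret bound of multiplicative weights says that $\Psi(\bar{\mathbf w})$ exceeds the average reward of the $z^j$ by at most $\epsilon$.

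In the Yes case, (1) gives $OPT\ge\sum_{\tilde\nu}z^j_{\tilde\nu}v(\tilde\nu)-3\epsilon$ at every iteration. The expected reward of $z^j$ is therefore at most $\alpha+4\epsilon$, and $\mathbb E\,\Psi(\bar{\mathbf w})\le\alpha+5\epsilon$.

The two bounds are at least $9\epsilon$ apart. A constant number of independent runs on the same list $\mathcal K$ distinguishes the cases with bounded error. Thus $\mathsf{NP}\subseteq\mathsf{BPP}$, which implies $\mathsf{NP}\subseteq\mathsf{RP}$ by the self-reducibility of SAT. $\square$

## B Proof of Theorem 2

The existence of $\pi$ follows from Definition 1 and Lemma 1. Each round approximately minimizes a strongly convex function over an explicit rational polytope of dimension at most $D$. The ellipsoid method does this in polynomial time. The rounding in line 4 keeps the bit lengths of the cumulative losses polynomial.

For nonnegative losses, the standard bound for follow-the-regularized-leader with the entropy regularizer [16, Chapter 28] gives, for all $\mathbf w\in W_\pi$,
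$$\sum_t\langle\hat\ell^t,\bar{\mathbf w}^t-\mathbf w\rangle\le\frac{\ln D}\eta+\frac\eta2\sum_t\sum_\xi\bar w^t_\xi(\hat\ell^t_\xi)^2 .$$
Let $\ell^t_\xi:=1-v(k^t\xi)$, and let $\mathbb E_t$ denote expectation given the past. Then $\mathbb E_t\hat\ell^t_\xi=\ell^t_\xi w^t_\xi/p^t_\xi$. We also have $p^t_\xi\ge\max\{w^t_\xi,\bar w^t_\xi\}$ and $p^t_\xi-\bar w^t_\xi\le3\iota$. These facts give
$$\mathbb E_t\hat\ell^t\le\ell^t,\qquad\mathbb E_t\langle\hat\ell^t,\bar{\mathbf w}^t\rangle\ge\langle\ell^t,\mathbf w^t\rangle-3\iota D,\qquad\mathbb E_t\sum_\xi\bar w^t_\xi(\hat\ell^t_\xi)^2\le D.$$
The average regret against $W_\pi$ is thus at most $\ln D/(\eta T)+\eta D/2+3\iota D=O(\sqrt{D\log D/T})$. Lemma 5 completes the proof. $\square$

## C Proofs omitted from Section 6

### C.1 Proof of Theorem 3

Where $v=0$, we have $cv-B_\pi\le0$, with equality at $e_{\rm I}$. Each $B_\pi$ is nondecreasing in $\nu_{\rm G}$, so among the points with $v=1$ the worst is $\nu_{\rm G}=\tau$. This gives the formula for $\alpha_c$.

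Direct calculation shows that the stated weights attain the stated values. A single positive weight succeeds with probability $\tau$. So, for the upper bounds, assume that at least two weights are positive.

Throw the weights independently and uniformly into $b$ bins. Call a bin *heavy* if its load exceeds $1/b$, and *light* if its load is below $1/b$. For $\tau=1-1/b$, the failure probability is the probability that bin 1 is heavy. For $\tau=1/b$, it is the probability that bin 1 is light. By symmetry, each is $1/b$ times the expected number of such bins.

Condition on the positions of all but two positive weights. Among the $b^2$ placements of these two, at most two make all loads equal. If two do, they differ by swapping the weights between two distinct bins. Every other placement has a heavy bin and a light bin.

- For $\tau=1-1/b$, failure thus has probability at least $(b^2-2)/b^3$. This equals $1/4$ for $b=2$ and $7/27$ for $b=3$.
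- Let $b\ge4$, and suppose that some placement makes the loads equal. It uses at most two bins. Putting the weights into two other bins, in either order, gives two placements with two heavy bins each. So there is at least one heavy bin on average, and failure has probability at least $1/b$.
- Let $\tau=1/3$ and $b=3$. If two placements make the loads equal, putting both weights into the third bin leaves two light bins. So the nine placements always contain at least eight light bins in total, and failure has probability at least $8/27$. $\square$

### C.2 Proof of Theorem 4

(i) Let $\lambda$ consist of $G_0$ equal weights. Suppose that $v(\nu)\ge1/2$, and let $a$ be played at $\nu$. Write $\nu=\sum_jb_jp^j$ as a convex combination of at most $|\Omega|$ vertices of $\mathcal P_a$. Since $v(\nu)\le\sum_jb_jv(p^j)$, some $j$ has $b_jv(p^j)\ge1/(2|\Omega|)$.

Every case in the support of $p^j$ then has $\nu$-probability at least $g:=1/(2|\Omega|G_0)$. Hence $\hat\nu_\lambda=p^j$ with probability at least $g^{G_0}$, and $B_\lambda(\nu)\ge g^{G_0+1}$. It follows that $\alpha_1\le\max\{1/2,\,1-g^{G_0+1}\}<1$.

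(ii) Fix $\nu$, take $L$ equal weights, and let $L\to\infty$. Then $\hat\nu_\lambda\to\nu$ in probability. The action played at $\nu$ remains a best response when a sum of i.i.d. payoff differences, each with nonnegative mean, is nonnegative. By the law of large numbers and the central limit theorem, this probability tends to $1$ or $1/2$. Thus $\limsup_L(v/2-B_\lambda)\le0$ pointwise. Integrating against the measure of Lemma 1 and applying Fatou's lemma gives $\alpha_{1/2}\le0$. Since $v\le1$, we also get $\alpha_1\le1/2$.

(iii) Let $\Omega:=\{-b,\dots,b\}$. The receiver gets $1/2$ from $a_0$ and $1/2-\omega/(2b)$ from $a_1$. In the three-action game, she gets $1/2+\omega/(2b)$ from $a_2$. The sender gets $1$ from $a_0$ and $0$ otherwise. Thus $v=1$ exactly when the mean of $\omega$ is nonnegative (two actions) or zero (three actions).

At the uniform $\nu$, we have $v(\nu)=1$. Every weighted sum of samples is symmetric about zero. Conditioning on all samples except one with positive weight shows that the sum equals zero with probability at most $1/(2b+1)$. Therefore $B_\lambda(\nu)\le\frac12+\frac1{4b+2}$ in the first game, and $B_\lambda(\nu)\le\frac1{2b+1}$ in the second. $\square$

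### C.3 Proof of Theorem 5

Write $s_a$ for the sender's payoff from action $a$, and let $\ell_0(p):=\sum_\omega p_\omega v(e_\omega)$. If $v\le\ell_0$, then $u^{\mathsf s}(\mathbf w,k)\le\ell_0(k\mu)$ for every scheme and type. The right side is the utility of full disclosure, so (i) holds. The rule $\lambda=(1)$ shows that (ii) fails.

Now suppose that $v-\ell_0$ is positive somewhere. Then it is positive at a vertex of some $\mathcal P_a$. Taking that vertex as the prior on its support, with the identity map as the type, shows that (i) fails. We prove (ii).

The maximum of $v-\ell$, for linear $\ell$, is the largest of the maxima of the affine functions $s_a-\ell$ on the polytopes $\mathcal P_a$. A sufficiently small generic linear perturbation $\ell$ of $\ell_0$ therefore has three properties: the values $\ell(e_\omega)$ are distinct, $v-\ell$ has a unique maximizer $\nu$, and $\nu$ is not a point mass. Let $H:=v(\nu)-\ell(\nu)$.

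If $s_a<v(\nu)$, then $s_a-\ell<H$ everywhere on $\mathcal P_a$. This is immediate at $\nu$ and follows from uniqueness elsewhere. By compactness, there is $g>0$ such that $s_a-\ell\le H-g$ on $\mathcal P_a$ for all these actions. If $\ell(p)<\ell(\nu)$, then the maximality of $\nu$ forces $v(p)<v(\nu)$. Consequently,
$$v(p)-\ell(p)\le H-g\,\mathbb I\{\ell(p)<\ell(\nu)\}\qquad\text{for all }p\in\Delta_\Omega. \tag{5}$$

For any $\lambda$, the variable $U:=\ell(\hat\nu_\lambda)-\ell(\nu)$ is a weighted sum of independent copies of one bounded, centered, nonconstant variable. Expanding the fourth power gives $\mathbb EU^4\le C(\mathbb EU^2)^2$, with $C$ independent of $\lambda$. Hölder's inequality and $\mathbb EU=0$ give
$$\sqrt{\mathbb EU^2/C}\le\mathbb E|U|=2\,\mathbb E\max\{-U,0\}\le2\sqrt{\mathbb EU^2\cdot\Pr[U<0]}.$$
So $\Pr[U<0]\ge1/(4C)$. Taking expectations in (5) at $p=\hat\nu_\lambda$ yields $B_\lambda(\nu)\le v(\nu)-g/(4C)$ for every $\lambda$. Hence $\alpha_1(\Gamma)\ge g/(4C)>0$, and Theorem 1 applies. $\square$
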